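\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\prob}{\mathbb P}
\newcommand{\reals}{\mathbb R}
\newcommand{\normal}{{\sf N}}
\newcommand{\PL}{{\rm PL}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newcommand{\bs}{\boldsymbol}
\newcommand{\bA}{\bs A}
\newcommand{\bB}{\bs B}
\newcommand{\bD}{\bs D}
\newcommand{\bI}{\bs I}
\newcommand{\bM}{\bs M}
\newcommand{\bP}{\bs P}
\newcommand{\bQ}{\bs Q}
\newcommand{\bZ}{\bs Z}
\newcommand{\bg}{\bs g}
\newcommand{\bh}{\bs h}
\newcommand{\bp}{\bs p}
\newcommand{\bq}{\bs q}
\newcommand{\br}{\bs r}
\newcommand{\bu}{\bs u}
\newcommand{\bv}{\bs v}
\newcommand{\bw}{\bs w}
\newcommand{\bx}{\bs x}
\newcommand{\by}{\bs y}
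\newcommand{\bxi}{\bs\xi}
\newcommand{\bom}{\bs\omega}
\newcommand{\bet}{\bs\eta}
\newcommand{\bxs}{\hat{\bs x}^{\rm s}}
\newcommand{\ls}{\lambda_\delta^*}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of State Evolution for Approximate Message Passing with Spectral Initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approximate message passing (AMP) for a generalized linear model often has to be started from a spectral estimator, which is computed from the same Gaussian matrix that the iteration uses. Mondelli and Venkataramanan proved that state evolution remains valid despite this dependence. Their proof, like its later variants, simulates the spectral estimator by an artificial AMP, and it builds on a general state evolution theorem and on a random matrix analysis of the spectrum.

We give a short proof of their theorem, in full generality, that needs none of these three ingredients. The sensing matrix is replaced by its limit, an explicit operator between two $L^2$ spaces. The limit of the spectral estimator is the fixed point of a contraction, and the fixed-point equation says that it already has the form of an AMP iterate. State evolution then takes two Gaussian integrations by parts per iteration. Apart from textbook facts, the only result we quote is Gordon's comparison inequality.
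\end{abstract}

\section{Introduction}

In a generalized linear model (GLM), a signal $\bx\in\reals^d$ is to be recovered from observations $y_i\sim p(\,\cdot\mid\ip{\bx}{\bs a_i})$, $1\le i\le n$. Phase retrieval is the standard example. When the sensing vectors $\bs a_i$ are Gaussian and $n/d\to\delta$, a natural method is generalized approximate message passing (GAMP) \cite{Ran11}. The empirical distribution of its iterates is described by a scalar recursion, \emph{state evolution} \cite{BM11,JM13,Bol14}.

The classical theory requires a starting point that is independent of the sensing matrix $\bA$. In phase retrieval the starting point must also be correlated with $\bx$, so one uses a spectral estimator, which depends on $\bA$. Mondelli and Venkataramanan \cite[Theorem 1]{MV22} showed that state evolution holds for this initialization, once a suitable memory term is included in the first step.

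Their proof runs an artificial GAMP whose first phase imitates a power method and whose second phase imitates the true algorithm. It has four parts: \emph{(i)} the general state evolution theorem of \cite{JM13}; \emph{(ii)} the limits of the top two eigenvalues of the spectral matrix \cite{LL20,MM19}; \emph{(iii)} the convergence of the first phase, taken from \cite{MTV22}; and \emph{(iv)} a comparison of three algorithms and two state evolutions, in which first the dimension and then the length of the first phase diverge. The most economical version of the method that we know is due to Zhang, Ji, Venkataramanan and Mondelli \cite{ZJVM25}. They start the artificial iteration at a fixed point of its state evolution, and they use random matrix theory only for the edge of the bulk. The general state evolution theorem, the artificial iteration and the iterated limit are still needed.

This paper proves the theorem of \cite{MV22} from first principles. We show that $\bA$ acts in the limit as $S+T^*/\sqrt\delta$, where $S$ and $T$ are isometries with Gaussian values between two $L^2$ spaces. The statement is linear, so it only has to be checked on an orthonormal basis, where it follows from two exact identities. It then holds on the whole of $L^2$, including elements that no finite run of an algorithm produces. The limit of the spectral estimator is such an element. It is the solution $V$ of
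\begin{equation}\label{eq:fixed}
V=aX+\sqrt\delta\;T(R\cdot SV),
\end{equation}
where $X$ is the limit of the signal, $a$ is the overlap, and $R$ is an explicit function of the observation. Equation \eqref{eq:fixed} is precisely the base case of the induction that gives state evolution. Thus the only algorithm we analyze is the true one, and part \emph{(iv)} disappears. Part \emph{(iii)} becomes an application of Banach's fixed-point theorem, part \emph{(ii)} becomes one application of Gordon's inequality, and part \emph{(i)} is replaced by the check on a basis.

\vspace{1em}
\noindent\textbf{Other related work.} Auxiliary iterations are also the route to spectral initialization in \cite{ZWF21,FVRS22,CS25,ZJVM26}, which treat other models or algorithms. Different arguments for spiked matrix models appear in \cite{MV21,LW22}.

Several of our ingredients have earlier sources. The Gaussian vectors in Appendix \ref{app:limit} are built by Bolthausen's conditioning technique \cite{Bol14}, in the orthonormalized form of \cite{Lu21,LW22,Ree25}. Yang and Littwin \cite{YL23} view the limit of a random matrix as a bounded operator on random variables, made of a Gaussian part and a correction. Jones and Pesenti \cite{JP24} develop a similar calculus for polynomial iterations with Wigner matrices. Gaussian isometries and their adjoints also describe the limit of residual networks in \cite{CCM26}, and $S+T^*$ is analogous to the Fock space model of a circular element \cite{VDN92}. Recovering the top eigenvector from an approximate eigenvector and a bound on the second eigenvalue follows \cite{MTV22,ZJVM25}. Bounding extreme singular values by Gaussian comparison is classical \cite{Gor85,DS01}. Finally, the Picard iterates of \eqref{eq:fixed} correspond to the linear AMP of \cite{MTV22,MV22}. Our contribution is to take the large-dimensional limit once, on a complete space, and to solve for the spectral estimator there.

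\section{Preliminaries}\label{sec:prel}

\noindent\textbf{Notation and definitions.} Vectors and matrices are in bold, and scalar functions act on them entrywise. We write $\|\bv\|_2$ and $\ip{\bv}{\bv'}$ for the Euclidean norm and scalar product, and $\|F\|=(\E F^2)^{1/2}$ for a random variable $F$. A function $\psi$ belongs to $\PL(2)$ if $|\psi(\bv)-\psi(\bv')|\le C(1+\|\bv\|_2+\|\bv'\|_2)\|\bv-\bv'\|_2$ for some $C$. Convergence of distributions in $W_2$ means weak convergence together with convergence of second moments. It implies convergence of the integrals of $\PL(2)$ functions \cite[Chapter 6]{Vil09}.

\vspace{1em}
\noindent\textbf{Generalized linear models.} The signal $\bx\in\reals^d$ satisfies $\|\bx\|_2^2=d$. We take it to be deterministic, since an independent random signal can be conditioned on. The matrix $\bA\in\reals^{n\times d}$ has i.i.d.\ $\normal(0,1/d)$ entries, and $n/d\to\delta\in(0,\infty)$. Put $\bg=\bA\bx$. Given $\bA$, the observations $y_i\sim p_{Y|G}(\,\cdot\mid g_i)$ are independent. Hence the pairs $(g_i,y_i)$ are i.i.d.\ copies of a pair $(G,Y)$ with $G\sim\normal(0,1)$.

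\vspace{1em}
\noindent\textbf{Spectral initialization.} For a preprocessing function $\cT_s:\reals\to\reals$, let
\[
\bD_n=\bA^\top\bZ_s\bA,\qquad \bZ_s={\rm diag}(\cT_s(y_1),\dots,\cT_s(y_n)).
\]
Let $\bxs$ be a unit eigenvector for the largest eigenvalue of $\bD_n$, signed so that $\ip{\bxs}{\bx}\ge0$. The hypotheses of \cite{MV22} on $Z_s=\cT_s(Y)$ are:
\begin{enumerate}
\item[\textbf{(A1)}] $Z_s$ is not almost surely zero.
\item[\textbf{(A2)}] $Z_s$ is bounded, with essential supremum $\tau$.
\item[\textbf{(A3)}] Both $\E\{Z_s/(\lambda-Z_s)^2\}$ and $\E\{Z_sG^2/(\lambda-Z_s)\}$ tend to $+\infty$ as $\lambda\downarrow\tau$.
\end{enumerate}
Note that \textbf{(A3)} forces $\tau>0$. For $\lambda>\tau$, set
\[
\phi(\lambda)=\E\Big\{\frac{\lambda Z_sG^2}{\lambda-Z_s}\Big\},\qquad
\psi_\delta(\lambda)=\frac\lambda\delta+\E\Big\{\frac{\lambda Z_s}{\lambda-Z_s}\Big\}.
\]
As in \cite{MV22}, $\bar\lambda_\delta$ is the minimizer of the convex function $\psi_\delta$, and $\ls>\tau$ is the solution of $\psi_\delta(\max(\lambda,\bar\lambda_\delta))=\phi(\lambda)$. The theorem concerns the regime $\psi_\delta'(\ls)>0$. There $\ls>\bar\lambda_\delta$, so $\psi_\delta(\ls)=\phi(\ls)$. Define
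\[
a=\sqrt{\frac{\psi_\delta'(\ls)}{\psi_\delta'(\ls)-\phi'(\ls)}}>0,\qquad
R=\frac{Z_s}{\ls-Z_s},\qquad \kappa=\delta\,\E R^2 .
\]
The variable $R$ is bounded. Differentiation gives $\psi'_\delta(\ls)=(1-\kappa)/\delta$ and $\phi'(\ls)=-\E\{R^2G^2\}$. The definitions therefore amount to
\begin{equation}\label{eq:ids}
\delta\,\E\{R(G^2-1)\}=1,\qquad \kappa<1,\qquad a^2\delta\,\E\{R^2G^2\}=(1-\kappa)(1-a^2).
\end{equation}

\section{Generalized Approximate Message Passing with Spectral Initialization}\label{sec:main}

The remaining hypotheses of \cite{MV22} are:
\begin{enumerate}
\item[\textbf{(B1)}] The empirical distribution of $\bx$ converges in $W_2$ to the law $P_X$ of a variable $X$. In particular $\E X^2=1$.
\item[\textbf{(B2)}] $\E Y^2<\infty$.
\item[\textbf{(B3)}] $\cT_s$ is Lipschitz and bounded.
\end{enumerate}
Let $f_t:\reals\to\reals$ and $h_t:\reals^2\to\reals$ be given for $t\ge0$, and let $h_t'$ denote the derivative in the first argument. The algorithm starts from
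\begin{equation}\label{eq:init}
\bx^0=\sqrt{d/\delta}\;\bxs,\qquad \bh^{-1}=\frac{\sqrt\delta}{\ls}\,\bZ_s\bA\bx^0,
\end{equation}
and computes, for $t\ge0$,
\begin{equation}\label{eq:gamp}
\bu^t=\frac{\bA f_t(\bx^t)}{\sqrt\delta}-{\sf b}_t\bh^{t-1},\qquad
\bh^t=h_t(\bu^t;\by),\qquad
\bx^{t+1}=\frac{\bA^\top\bh^t}{\sqrt\delta}-{\sf c}_tf_t(\bx^t),
\end{equation}
where ${\sf b}_t=\frac1n\sum_{i=1}^df_t'(x_i^t)$ and ${\sf c}_t=\frac1n\sum_{i=1}^nh_t'(u_i^t;y_i)$. This is the iteration of \cite{MV22}, with the memory term of its first step named $\bh^{-1}$.

Let $X_t=\mu_{X,t}X+\sigma_{X,t}W_{X,t}$ and $U_t=\mu_{U,t}G+\sigma_{U,t}W_{U,t}$. Here $W_{X,t}$ and $W_{U,t}$ are standard normal, and independent of $X$ and of $(G,Y)$ respectively. State evolution starts from $\mu_{X,0}=a/\sqrt\delta$ and $\sigma_{X,0}^2=(1-a^2)/\delta$, and continues by
\begin{equation}\label{eq:SE}
\begin{aligned}
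\mu_{U,t}&=\tfrac1{\sqrt\delta}\E\{Xf_t(X_t)\},&
\sigma_{U,t}^2&=\tfrac1\delta\E\{f_t(X_t)^2\}-\mu_{U,t}^2,\\
\mu_{X,t+1}&=\sqrt\delta\,\big(\E\{Gh_t(U_t;Y)\}-\mu_{U,t}\E\{h_t'(U_t;Y)\}\big),\quad&
\sigma_{X,t+1}^2&=\E\{h_t(U_t;Y)^2\}.
\end{aligned}
\end{equation}

\begin{theorem}[{\cite[Theorem 1]{MV22}}]\label{thm:main}
Assume \textbf{(A1)}--\textbf{(A3)}, \textbf{(B1)}--\textbf{(B3)} and $\psi_\delta'(\ls)>0$. Let each $f_t$ and $h_t$ be Lipschitz, with an almost everywhere continuous derivative. If $\sigma_{X,k}^2>0$ for $0\le k\le t$, then almost surely, for all $\psi:\reals^2\to\reals$ in $\PL(2)$,
\[
\frac1d\sum_{i=1}^d\psi(x_i,x_i^{t+1})\to\E\,\psi(X,X_{t+1}),\qquad
\frac1n\sum_{i=1}^n\psi(y_i,u_i^t)\to\E\,\psi(Y,U_t).
\]
The first limit is also valid for $t=-1$.
\end{theorem}

Section \ref{sec:sketch} explains the idea, and the appendices contain the complete proof. We first spell out two conventions that are implicit in the statement.

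First, problems of different sizes may be placed on one probability space in any way for which $\|\by\|_2^2/n\to\E Y^2$ almost surely. This limit is also used in \cite{MV22}, and it is necessary, being the case $\psi(y,u)=y^2$ of the conclusion. It holds if the $y_i$ come from a single i.i.d.\ sequence, and under every coupling if $\E Y^4<\infty$.

Second, $f_t'$ and $h_t'$ are bounded Borel functions that equal the derivatives wherever these exist. As in \cite[Appendix C]{MV22}, continuity is required only of $f_t'$ and of each $h_t'(\,\cdot\,;y)$, Lebesgue almost everywhere. When $\mu_{U,t}\ne0$, the recursion \eqref{eq:SE} presupposes that the derivative $h_t'(U_t;Y)$ exists almost surely. This is automatic if $\sigma_{U,t}>0$.

\section{Sketch of the Proof of Theorem \ref{thm:main}}\label{sec:sketch}

\noindent\textbf{The limit of the sensing matrix.} We represent vectors in $\reals^d$ by random variables in an $L^2$ space $\cH$ containing $X$, and vectors in $\reals^n$ by random variables in an $L^2$ space $\cK$ containing $G$ and $Y$. There are isometries $S:\cH\to\cK$ and $T:\cK\to\cH$ with Gaussian values, such that $SX=G$ and the range of $T$ is independent of $X$. Proposition \ref{prop:limit} says that
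\[
\bA\ \text{ acts as }\ S+T^*/\sqrt\delta,\qquad\qquad \bA^\top\ \text{ acts as }\ \sqrt\delta\,T+\delta S^*.
\]
The vectors to which these rules are applied may depend on $\bA$.

\vspace{1em}
\noindent\textbf{Analysis of the iterates.} We carry a single property from one step to the next: if the memory vector $\bh^{t-1}$ is represented by $H_{t-1}$, then $\bx^t$ is represented by $\mu_{X,t}X+TH_{t-1}$. Given this, integration by parts (Lemma \ref{lem:stein}) evaluates the terms in $T^*$ and $S^*$. The memory terms in \eqref{eq:gamp} cancel them up to a multiple of $X$, and the property holds at time $t+1$.

\vspace{1em}
\noindent\textbf{Analysis of the spectral estimator.} At $t=0$, the property is equation \eqref{eq:fixed}, with $H_{-1}=R\cdot SV$. Each relation in \eqref{eq:ids} has one role (Lemma \ref{lem:spec}). The second makes \eqref{eq:fixed} a contraction, the third gives $\|V\|=1$, and the first makes $V$ an eigenvector of the limit of $\bD_n$, with eigenvalue $\delta\psi_\delta(\ls)$. Gordon's inequality keeps the second eigenvalue of $\bD_n$ strictly below this value (Lemma \ref{lem:gap}). Hence $V$ represents $\sqrt d\,\bxs$.

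\section{Discussion}

The proof explains the memory term in \eqref{eq:init}: it is the vector whose image under $T$ is the noise in $\bx^0$. Since all iterates are represented in the same two spaces, it also gives their joint limit. The Gaussian parts of $X_s$ and $X_t$ have covariance $\E\{H_{s-1}H_{t-1}\}$ for all $s,t\ge0$. Joint limits of this kind were obtained through an artificial AMP in \cite{CS25}.

We use the i.i.d.\ Gaussian design both in Proposition \ref{prop:limit} and in Lemma \ref{lem:gap}. The correlated and orthogonally invariant designs of \cite{ZJVM25,ZJVM26} would need other limit operators, and we do not treat them.

\appendix
\section{Proof of the Main Result}

\subsection{The Limit of the Sensing Matrix}\label{app:limit}

Let $\xi_1,\xi_2,\dots$ and $\omega_1,\omega_2,\dots$ be independent standard normal variables, independent of $(X,G,Y)$, and put $\omega_0=G$. Let $\cH$ be the space of square-integrable functions of $(X,\xi_1,\xi_2,\dots)$, and $\cK$ that of $(Y,\omega_0,\omega_1,\dots)$. Let $\cH_k$ and $\cK_k$ consist of the Lipschitz functions of $(X,\xi_1,\dots,\xi_k)$ and of $(Y,\omega_0,\dots,\omega_k)$. We call their members \emph{elementary}. Bounded elementary variables are dense in $\cH$ and in $\cK$.

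Choose orthonormal bases $(\alpha_k)_{k\ge0}$ of $\cH$ and $(\beta_k)_{k\ge1}$ of $\cK$ such that
\begin{equation}\label{eq:adapted}
\alpha_0=X,\qquad \alpha_k\in\cH_k,\qquad \beta_k\in\cK_{k-1}.
\end{equation}
To obtain $(\alpha_k)$, list a countable dense set of elementary variables as $F_1,F_2,\dots$, repeating each infinitely often. For $k\ge1$ the space $\cH_k$ is infinite-dimensional, so it contains a unit vector $\alpha_k$ orthogonal to the previous ones. Whenever $F_k\in\cH_k$, choose it so that $F_k\in{\rm span}(\alpha_0,\dots,\alpha_k)$. The construction of $(\beta_k)$ is the same.

Define linear isometries $S:\cH\to\cK$ and $T:\cK\to\cH$ by
\[
S\alpha_k=\omega_k\quad(k\ge0),\qquad\qquad T\beta_k=\xi_k\quad(k\ge1).
\]
Then $SX=G$, and $\{SF:F\perp X\}$ is a centered Gaussian family independent of $(G,Y)$. Likewise, $\{TH:H\in\cK\}$ is a centered Gaussian family independent of $X$. The adjoint of $T$ satisfies $T^*T=I$ and $T^*X=0$.

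From now on a vector means a sequence of vectors indexed by $d$, and $o(\sqrt d)$ refers to the Euclidean norm.

\begin{proposition}[Operator limit]\label{prop:limit}
After an enlargement of the probability space, there is almost surely a relation $\simeq$ between vectors in $\reals^d$ and elements of $\cH$, and between vectors in $\reals^n$ and elements of $\cK$, with the following properties.
\begin{enumerate}
\item[(i)] We have $\bx\simeq X$ and $\by\simeq Y$, and every $F$ satisfies $\bv\simeq F$ for some $\bv$. The relation is preserved by linear combinations with convergent coefficients, and by adding $o(\sqrt d)$ to a vector.
\item[(ii)] Let $\bv\simeq F$ and $\bv'\simeq F'$, in the same space. Then $\varphi(\bv,\bv')\simeq\varphi(F,F')$ for Lipschitz $\varphi$, and the average of $\psi(v_i,v_i')$ tends to $\E\,\psi(F,F')$ for $\psi\in\PL(2)$.
\item[(iii)] If $\bv\simeq F\in\cH$ and $\bu\simeq H\in\cK$, then
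\[
\bA\bv\simeq SF+\frac{T^*F}{\sqrt\delta},\qquad
\bA^\top\bu\simeq\sqrt\delta\,TH+\delta S^*H,\qquad
\bZ_s\bu\simeq Z_sH.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{Step 1: Gaussian vectors.} Put $\bM=\sqrt d\bA$, $\bq_0=\bx/\sqrt d$ and $\bom_0=\bM\bq_0=\bg$. We construct vectors $\bxi_k\in\reals^d$ and $\bom_k\in\reals^n$ for $1\le k<\min(n,d)$. For an elementary $F=\varphi(X,\xi_1,\dots,\xi_k)$, write $[F]=\varphi(\bx,\bxi_1,\dots,\bxi_k)$. Use the same notation in $\cK$.

The vectors are produced in the order $\bp_1,\bxi_1,\bq_1,\bom_1,\bp_2,\dots$, which \eqref{eq:adapted} permits. Gram--Schmidt applied to $[\beta_1],[\beta_2],\dots$ gives the unit vectors $\bp_k$, and applied to $\bx,[\alpha_1],\dots$ it gives the $\bq_k$. If a residual vanishes, choose measurably any unit vector orthogonal to the previous ones. Let $\bP_k$ and $\bQ_k$ project onto the spans of $\bp_1,\dots,\bp_k$ and $\bq_0,\dots,\bq_k$. With fresh standard Gaussian vectors $\bet_k$ and $\bet_k'$, set
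\begin{equation}\label{eq:construct}
\bxi_k=(\bI-\bQ_{k-1})\bM^\top\bp_k+\bQ_{k-1}\bet_k,\qquad
\bom_k=(\bI-\bP_k)\bM\bq_k+\bP_k\bet_k'.
\end{equation}

Each of these vectors is standard Gaussian and independent of the past, that is, of $(\by,\bg)$ and the vectors produced before it. To see this, suppose that, given the past of $\bxi_k$, the block $(\bI-\bP_{k-1})\bM(\bI-\bQ_{k-1})$ is a standard Gaussian matrix between the ranges of these two projections. This holds for $k=1$, because $\by$ depends on $\bM$ only through $\bM\bq_0$. The row of the block in direction $\bp_k$ is $(\bI-\bQ_{k-1})\bM^\top\bp_k$. Conditionally, it is $\normal(0,\bI-\bQ_{k-1})$ and independent of the remaining block $(\bI-\bP_k)\bM(\bI-\bQ_{k-1})$. Adding $\bQ_{k-1}\bet_k$ makes it $\normal(0,\bI)$. Removing the column in direction $\bq_k$ in the same way gives the claim for $\bom_k$, and the supposition for $k+1$.

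By Borel--Cantelli, the following hold almost surely for all $k$.
\begin{itemize}
\item The empirical distributions of $(\bx,\bxi_1,\dots,\bxi_k)$ and $(\by,\bom_0,\dots,\bom_k)$ converge in $W_2$ to the laws of $(X,\xi_1,\dots,\xi_k)$ and $(Y,\omega_0,\dots,\omega_k)$. For weak convergence, use \textbf{(B1)} and Hoeffding's inequality on a countable convergence-determining family of bounded continuous functions. Second moments converge by hypothesis for $\bx$ and $\by$, and by $\chi^2$ tail bounds for the other vectors.
\item $\bQ_{k-1}\bet_k$ and $\bP_k\bet'_k$ are $o(\sqrt d)$, since their squared norms are $\chi_k^2$.
\item $\|\bA\|_{\rm op}$ is bounded, since $\prob(\|\bM\|_{\rm op}>\sqrt n+\sqrt d+s)\le e^{-s^2/2}$ \cite{DS01}.
\end{itemize}
Fix such an outcome. The rest of the proof is deterministic.

\medskip\noindent
\textbf{Step 2: The relation.} Give vectors in $\reals^d$ the seminorm $\limsup_d\|\bv\|_2/\sqrt d$. Those of finite seminorm, modulo those of seminorm zero, form a Banach space $\mathcal V$: it is the quotient of an $\ell^\infty$-sum by the closed subspace of null sequences. By Step 1, $[F]$ has norm $\|F\|$ for every elementary $F$. So $F\mapsto[F]$ is a well-defined linear isometry on a dense subspace, and it extends to an isometry $\cH\to\mathcal V$. Write $\bv\simeq F$ if the class of $\bv$ is the image of $F$. Do the same for $\cK$, normalizing by $\sqrt n$.

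Property (i) is immediate. Property (ii) holds for $\bv=[F]$ and $\bv'=[F']$ with $F,F'$ elementary, by the definition of $[\,\cdot\,]$ and by $W_2$ convergence. It extends by density. Indeed, composition with $\varphi$ is Lipschitz for the norms involved, and by Cauchy--Schwarz the averages and expectations of $\psi$ are Lipschitz on bounded sets, uniformly in $d$. For bounded elementary $H$, the product $Z_sH$ is elementary by \textbf{(B3)}, and $\bZ_s[H]\simeq Z_sH$. Density gives the last rule in (iii).

\medskip\noindent
\textbf{Step 3: The action of $\bA$.} By (ii), the normalized Gram matrices of the $[\alpha_k]$ and of the $[\beta_k]$ tend to the identity. Hence $\sqrt d\,\bq_k\simeq\alpha_k$ and $\sqrt n\,\bp_k\simeq\beta_k$. By \eqref{eq:construct}, the number $\ip{\bp_j}{\bM\bq_k}$ equals $\ip{\bq_k}{\bxi_j}$ if $j\le k$, and $\ip{\bp_j}{\bom_k}$ if $j>k$. Therefore
\begin{align*}
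\bM\bq_k&=\bom_k-\bP_k\bet_k'+\sum_{j=1}^k\ip{\bq_k}{\bxi_j}\,\bp_j
\ \simeq\ \omega_k+\frac1{\sqrt\delta}\sum_{j=1}^k\E\{\alpha_k\xi_j\}\,\beta_j
=S\alpha_k+\frac{T^*\alpha_k}{\sqrt\delta},\\
\bM^\top\bp_k&=\bxi_k-\bQ_{k-1}\bet_k+\sum_{j=0}^{k-1}\ip{\bp_k}{\bom_j}\,\bq_j
\ \simeq\ \xi_k+\sqrt\delta\sum_{j=0}^{k-1}\E\{\beta_k\omega_j\}\,\alpha_j
=T\beta_k+\sqrt\delta\,S^*\beta_k.
\end{align*}
The final equalities use \eqref{eq:adapted}: $\E\{\alpha_k\xi_j\}=0$ for $j>k$, and $\E\{\beta_k\omega_j\}=0$ for $j\ge k$. Since $\bA(\sqrt d\,\bq_k)=\bM\bq_k$ and $\bA^\top(\sqrt n\,\bp_k)=\sqrt{n/d}\,\bM^\top\bp_k$, this proves the first two rules in (iii) on the bases. All the maps involved are linear and bounded, so the rules hold everywhere.
\end{proof}

The adjoints are computed by integration by parts.

\begin{lemma}[Adjoints]\label{lem:stein}
Let $\mu\in\reals$, $H\in\cK$, and $F=\mu X+F^\perp\in\cH$ with $F^\perp\perp X$. Let $f$ be Lipschitz. Let $h(u;y)$ be measurable and Lipschitz in $u$, uniformly in $y$, with $\E\,h(0;Y)^2<\infty$. Then
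\begin{align}
T^*f(\mu X+TH)&=\E\{f'(\mu X+TH)\}\,H,\label{eq:steinT}\\
S^*h(SF;Y)&=\E\{G\,h(SF;Y)\}\,X+\E\{h'(SF;Y)\}\,F^\perp.\label{eq:steinS}
\end{align}
\end{lemma}

\begin{proof}
For a centered Gaussian pair $(W,W')$ and Lipschitz $\varphi$, we have $\E\{\varphi(W)W'\}=\E\{\varphi'(W)\}\,\E\{WW'\}$. Apply this to $(TH,TH')$, conditionally on $X$. It shows that the two sides of \eqref{eq:steinT} have the same scalar product with every $H'\in\cK$. The two sides of \eqref{eq:steinS} have the same scalar product with $X$, because $SX=G$. For $F'\perp X$, apply the formula to $(SF^\perp,SF')$, conditionally on $(G,Y)$.
\end{proof}

\subsection{Analysis of the Spectral Estimator}

We use Gordon's inequality \cite[Theorem 1.1]{Gor85} in the following form. Let $(\Phi_{ij})$ and $(\Psi_{ij})$ be finite centered Gaussian arrays. Suppose that $\E\{\Phi_{ij}\Phi_{kl}\}\ge\E\{\Psi_{ij}\Psi_{kl}\}$ for all indices, with equality when $i=k$. Then, for all real $m_{ij}$ and $s$,
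\begin{equation}\label{eq:gordon}
\prob\big(\sup_i\inf_j\,(\Phi_{ij}+m_{ij})>s\big)\le\prob\big(\sup_i\inf_j\,(\Psi_{ij}+m_{ij})>s\big).
\end{equation}
Stochastic domination passes to monotone limits. So \eqref{eq:gordon} extends to countable arrays, by exhausting first the indices $j$ and then the indices $i$.

\begin{lemma}[Second eigenvalue]\label{lem:gap}
For each $\lambda>\tau$, the second largest eigenvalue of $\bD_n$ satisfies $\limsup\lambda_2(\bD_n)\le\delta\psi_\delta(\lambda)$ almost surely.
\end{lemma}

\begin{proof}
Let $\bB\in\reals^{n\times(d-1)}$ be the restriction of $\sqrt d\bA$ to $\bx^\perp$, written in an orthonormal basis. It is standard Gaussian and independent of $\by$. With $z_i=\cT_s(y_i)$, the Courant--Fischer formula gives
\[
d\,\lambda_2(\bD_n)\le\Lambda:=\max_{\|\bv\|_2=1}\sum_iz_i(\bB\bv)_i^2.
\]
Condition on $\by$ and delete the rows with $z_i=0$. For $c\neq0$, the function $r\mapsto2rb-r^2/c$ has extreme value $cb^2$, a maximum if $c>0$ and a minimum if $c<0$. Splitting $\br=(\br_+,\br_-)$ according to the sign of $z_i$, we get
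\[
\Lambda=\sup_{\bv,\br_+}\ \inf_{\br_-}\ \Big\{2\ip{\br}{\bB\bv}-\sum_i\frac{r_i^2}{z_i}\Big\}.
\]
By continuity, $\bv$, $\br_+$ and $\br_-$ may be restricted to countable dense sets. Take independent standard Gaussians $w_0,\bw,\bw'$ of the appropriate dimensions, and set
\[
\Phi_{\bv,\br}=2\ip{\br}{\bB\bv}+2\|\br\|_2\,w_0,\qquad
\Psi_{\bv,\br}=2\ip{\br}{\bw}+2\|\br\|_2\ip{\bv}{\bw'}.
\]
Then
\[
\E\{\Phi_{\bv,\br}\Phi_{\bv',\br'}\}-\E\{\Psi_{\bv,\br}\Psi_{\bv',\br'}\}
=4\big(\|\br\|_2\|\br'\|_2-\ip{\br}{\br'}\big)\big(1-\ip{\bv}{\bv'}\big)\ge0,
\]
with equality when $\bv=\bv'$. So \eqref{eq:gordon} applies, with outer index $(\bv,\br_+)$ and inner index $\br_-$.

On the event $w_0\ge0$, which has probability $1/2$, we have $\Phi_{\bv,\br}\ge2\ip{\br}{\bB\bv}$. Also $2\|\br\|_2\ip{\bv}{\bw'}\le\lambda\|\bw'\|_2^2+\|\br\|_2^2/\lambda$, so
\[
\Psi_{\bv,\br}-\sum_i\frac{r_i^2}{z_i}\le\lambda\|\bw'\|_2^2+\sum_i\Big(2r_iw_i-\frac{r_i^2}{c_i}\Big),\qquad c_i=\frac{\lambda z_i}{\lambda-z_i}.
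\]
Since $\lambda>\tau>0$, the numbers $c_i$ and $z_i$ have the same sign. Optimizing over $\br$ and removing the conditioning yields
\[
\prob(\Lambda>s)\le2\,\prob\Big(\lambda\|\bw'\|_2^2+\sum_{i=1}^n\frac{\lambda z_i}{\lambda-z_i}\,w_i^2>s\Big).
\]
The variable on the right is a sum of $n+d-1$ independent, uniformly subexponential terms, and its mean is $d\,\delta\psi_\delta(\lambda)+o(d)$. Bernstein's inequality and Borel--Cantelli finish the proof.
\end{proof}

\begin{lemma}[Limit of the spectral estimator]\label{lem:spec}
There is $V\in\cH$ with $V=aX+\sqrt\delta\,T(R\cdot SV)$ and $\|V-aX\|^2=1-a^2$. Almost surely,
\[
\sqrt d\,\bxs\simeq V,\qquad\qquad \bZ_s\bA(\sqrt d\,\bxs)\simeq\ls\,R\cdot SV.
\]
\end{lemma}

\begin{proof}
The map $F\mapsto aX+\sqrt\delta\,T(R\cdot SF)$ sends the closed hyperplane $\{F:\E\{XF\}=a\}$ into itself. If $\Delta\perp X$, then $S\Delta$ is independent of $R$, so $\|\sqrt\delta\,T(R\cdot S\Delta)\|^2=\kappa\|\Delta\|^2$. As $\kappa<1$, the map is a contraction and has a fixed point $V$. Put $V^\perp=V-aX$ and $H=R\cdot SV=R\,(aG+SV^\perp)$. Then
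\[
\|V^\perp\|^2=\delta\|H\|^2=a^2\delta\,\E\{R^2G^2\}+\kappa\|V^\perp\|^2.
\]
By \eqref{eq:ids}, $\|V^\perp\|^2=1-a^2$, and so $\|V\|=1$.

Take $\bv\simeq V$. Since $T^*V=\sqrt\delta H$ and $Z_s(1+R)=\ls R$, Proposition \ref{prop:limit} gives
\begin{equation}\label{eq:ZAv}
\bA\bv\simeq(1+R)\,SV,\qquad \bZ_s\bA\bv\simeq\ls H.
\end{equation}
By \eqref{eq:steinS} with $h(u;Y)=Ru$, and then by the first relation in \eqref{eq:ids},
\[
\delta S^*H=a\delta\,\E\{RG^2\}\,X+\delta\,\E\{R\}\,V^\perp=aX+\delta\,\E\{R\}\,V.
\]
Hence
\[
\bD_n\bv\simeq\ls\big(\sqrt\delta\,TH+\delta S^*H\big)=\gamma V,\qquad\text{where }\ \gamma=\ls(1+\delta\,\E R)=\delta\psi_\delta(\ls).
\]
Thus $(\bD_n-\gamma\bI)\bv=o(\sqrt d)$.

Since $\psi_\delta'(\ls)>0$, Lemma \ref{lem:gap} with $\lambda$ slightly below $\ls$ gives $\varepsilon>0$ such that $\lambda_2(\bD_n)\le\gamma-\varepsilon$ for all large $d$. The component of $\bv$ orthogonal to $\bxs$ then has norm at most $\|(\bD_n-\gamma\bI)\bv\|_2/\varepsilon$. So $\bv=\theta_d\sqrt d\,\bxs+o(\sqrt d)$, and $|\theta_d|\to\|V\|=1$. Finally, $\ip{\bv}{\bx}/d\to a>0$ and $\ip{\bxs}{\bx}\ge0$ force $\theta_d\to1$. Therefore $\sqrt d\,\bxs\simeq V$, and \eqref{eq:ZAv} applies to this vector.
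\end{proof}

\subsection{Putting Everything Together: Proof of Theorem \ref{thm:main}}

We show by induction that there are $H_{t-1}\in\cK$ such that, almost surely,
\begin{equation}\label{eq:ind}
\bh^{t-1}\simeq H_{t-1},\qquad \bx^t\simeq X_t:=\mu_{X,t}X+TH_{t-1},\qquad \|H_{t-1}\|=\sigma_{X,t}.
\end{equation}
The pair $(X,X_t)$ then has the law prescribed in Section \ref{sec:main}. For $t=0$, \eqref{eq:ind} is Lemma \ref{lem:spec}, with $H_{-1}=R\cdot SV$ and $X_0=V/\sqrt\delta$.

Assume \eqref{eq:ind} and $\sigma_{X,t}>0$. The empirical distribution of $\bx^t$ converges weakly to the law of $X_t$, which has a density. So ${\sf b}_t\to\E\{f_t'(X_t)\}/\delta$ by the portmanteau theorem. Put $F_t=f_t(X_t)/\sqrt\delta$. By \eqref{eq:SE}, $F_t=\mu_{U,t}X+F_t^\perp$, with $F_t^\perp\perp X$ and $\|F_t^\perp\|=\sigma_{U,t}$. Proposition \ref{prop:limit} and \eqref{eq:steinT} give
\[
\bu^t\simeq SF_t+\frac1\delta\,T^*f_t(X_t)-\frac1\delta\,\E\{f_t'(X_t)\}\,H_{t-1}=SF_t=:U_t.
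\]
As $U_t=\mu_{U,t}G+SF_t^\perp$, the triple $(G,Y,U_t)$ has the prescribed law.

Next, $\bh^t\simeq H_t:=h_t(U_t;Y)$, and $\|H_t\|=\sigma_{X,t+1}$. By Lemma \ref{lem:c} below, ${\sf c}_t\to\bar{\sf c}_t:=\E\{h_t'(U_t;Y)\}$, unless $f_t\equiv0$, in which case ${\sf c}_t$ multiplies the zero vector. Proposition \ref{prop:limit} and \eqref{eq:steinS} give
\[
\bx^{t+1}\simeq TH_t+\sqrt\delta\,\big(S^*H_t-\bar{\sf c}_tF_t\big)
=TH_t+\sqrt\delta\,\big(\E\{GH_t\}-\bar{\sf c}_t\,\mu_{U,t}\big)X
=TH_t+\mu_{X,t+1}X.
\]
This is \eqref{eq:ind} for $t+1$. The theorem follows by applying Proposition \ref{prop:limit}(ii) to $(\bx,\bx^{t+1})$ and $(\by,\bu^t)$. \qed

\section{An Auxiliary Lemma}

If $h_t'$ is jointly continuous at $(U_t,Y)$ almost surely, the convergence of ${\sf c}_t$ is again the portmanteau theorem. The lemma below is needed only because Theorem \ref{thm:main} assumes no continuity in $y$ and allows $\sigma_{U,t}=0$.

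\begin{lemma}\label{lem:c}
Suppose that $\sigma_{X,t}>0$, that $f_t\not\equiv0$, and that $\bu^t\simeq U_t$ almost surely. Then ${\sf c}_t\to\E\{h_t'(U_t;Y)\}$ almost surely.
\end{lemma}

\begin{proof}
\textbf{Case $\sigma_{U,t}>0$.} For $L\in\mathbb N$, let $\varphi_L(u;y)=\sup_{u'}\{h_t'(u';y)-L|u-u'|\}$. This function is bounded and $L$-Lipschitz in $u$. It is universally measurable, since its strict superlevel sets are projections of Borel sets.

For elementary $H\in\cK$, the pairs $([H]_i,y_i)$ are i.i.d.\ copies of $(H,Y)$, by Step 1 of Proposition \ref{prop:limit}. Hoeffding's inequality gives $\frac1n\sum_i\varphi_L([H]_i;y_i)\to\E\,\varphi_L(H;Y)$ almost surely. Replacing $[H]$ by $\bu^t$ and $H$ by $U_t$ changes each side by at most $L\|U_t-H\|+o(1)$. Let $H\to U_t$ along a sequence. Since $h_t'\le\varphi_L$, we obtain $\limsup{\sf c}_t\le\E\,\varphi_L(U_t;Y)$.

Given $Y$, the variable $U_t$ has a density, so $h_t'(\,\cdot\,;Y)$ is almost surely continuous at $U_t$. Hence $\varphi_L(U_t;Y)\downarrow h_t'(U_t;Y)$ as $L\to\infty$, and $\limsup{\sf c}_t\le\E\{h_t'(U_t;Y)\}$. The same argument for $-h_t'$ gives the lower bound.

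\medskip\noindent
\textbf{Case $\sigma_{U,t}=0$.} Now $f_t(X_t)=\sqrt\delta\mu X$ and $U_t=\mu G$, where $\mu=\mu_{U,t}$. Given $X$, the variable $X_t$ has a positive density on $\reals$, so the continuous function $f_t$ is constant. It is not zero, so $\mu\ne0$ and $X$ is a constant $e\in\{-1,1\}$. Thus ${\sf b}_t=0$ and $\bu^t=\mu e\bA\bs 1$, where $\bs 1$ is the all-ones vector.

Put $\rho=e\ip{\bs 1}{\bx}/d$, which tends to $1$, and $s=\sqrt{1-\rho^2}$. The pairs $(u_i^t,y_i)$ are i.i.d.\ copies of $(\mu\rho G+\mu sW,\,Y)$, with $W$ standard normal and independent of $(G,Y)$. By Hoeffding's inequality, ${\sf c}_t-\E\,{\sf c}_t\to0$ almost surely. If $\rho=1$, then $\E\,{\sf c}_t=\E\{h_t'(U_t;Y)\}$. If $0<\rho<1$, integration by parts in $W$ gives
\[
\E\,{\sf c}_t=\E\Big\{W\,\frac{h_t(\mu\rho G+\mu sW;Y)-h_t(\mu G;Y)}{\mu s}\Big\}.
\]
As $\rho\to1$ we have $(1-\rho)/s\to0$. So the integrand is dominated by a multiple of $|W|(|G|+|W|)$. It tends to $W^2h_t'(U_t;Y)$, because this derivative exists almost surely when $\mu\ne0$ (Section \ref{sec:main}). Dominated convergence completes the proof.
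\end{proof}

\end{document}
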